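\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\eye}{\mathbb{I}}

\title{A Short Proof of Informed Truthfulness\\ with Heterogeneous Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peer prediction pays for answers that cannot be checked by comparing them with the answers of other users. For tasks with differing signal distributions, Mandal, Leifer, Parkes, Pickard and Shnayder proved that their \emph{correlated agreement-heterogeneous (CAH)} mechanism is informed truthful if its delta matrices are symmetric and have no zero entry. We derive this theorem in a few lines from one identity, without reducing to deterministic strategies or estimating what an uninformed agent earns. The identity also lets us remove the condition on zero entries: CAH is informed truthful unless all of the two agents' signals are independent and identically distributed.
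\end{abstract}

\section{Introduction}

A peer prediction mechanism has to persuade users both to look at a task and to say what they saw. \emph{Informed truthfulness} captures the two goals. No joint strategy should earn more than honest reporting, and a joint strategy in which someone ignores her signal should earn strictly less.

When all tasks have the same signal distribution, the strict inequality is easy to obtain, since the correlated agreement (CA) mechanism pays an uninformed agent zero in expectation. \citet{mandal} extend CA to heterogeneous tasks, and their main theorem (their Theorem~2) says that the resulting CAH mechanism is informed truthful. Under CAH an uninformed agent can earn a positive amount. Their proof bounds this amount, and then shows that the bound is strictly below the truthful payment.

We show that no such bound is needed. A joint strategy can tie with honest reporting only by reproducing the score matrix exactly. An uninformed agent produces a matrix with equal rows, and a symmetric matrix with equal rows is constant, which the score matrix is not. This is the whole proof (Theorem~\ref{thm:main}), and it applies directly to randomized strategies.

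Looking at ties also gives more. By choosing a task on which the uninformed agent's answer is no more common than average, we remove the assumption of non-zero entries (Theorem~\ref{thm:exact}). The earlier bound is too weak to give this result.

\subsection{Related Work}

Peer prediction goes back to \citet{mrz}, and the use of bonus and penalty tasks to \citet{dg}. \citet{ca} define informed truthfulness and the CA mechanism. The formula for the expected payment that we use, and its term-by-term comparison with the truthful payment, come from their work and were adapted to CAH by \citet{mandal}.

\citet{ks} relate CA to total variation mutual information. \citet{sy} analyze a family of mechanisms containing CA through the variational formula for a divergence and its equality case. \citet{witt} give a recent exposition of the proof for CA. These analyses assume identically distributed tasks.

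The closest work is the proof of \citet{mandal}, the only earlier proof for CAH that we know of. The idea of setting symmetry against the zero sum of a delta matrix is theirs. Our identity~\eqref{eq:loss} is a form of the standard expression for the excess risk of a classifier over the Bayes rule \citep[Chapter~2]{dgl}. What we add is the shorter route to the theorem and the removal of its hypothesis. The proofs below rely on no outside result.

\section{Peer Prediction on Heterogeneous Tasks}

We work in the model of \citet{mandal}. Two agents answer $m\ge 3$ tasks, with signals and reports in $\{1,\dots,n\}$. Their signals on task $k$ have joint distribution $P_k(i,j)$, and different tasks are independent. The agents are exchangeable, so $P_k(i,j)=P_k(j,i)$. We write $P_k(i)$ for the common marginal.

A \emph{strategy} assigns a distribution over reports to each signal, and an agent uses one strategy for all tasks. Write $F_i$ for the random report of agent~1 on signal $i$, and $G_j$ for that of agent~2 on signal $j$. The randomization is independent across agents and tasks. The strategy $F$ is \emph{uninformed} if the distribution of $F_i$ does not depend on $i$. The truthful strategy is $\eye$, and $E(F,G)$ is the expected payment to each agent. We say that $(F,G)$ \emph{ties} if $E(F,G)=E(\eye,\eye)$.

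\begin{definition}[Informed Truthful]
A mechanism is \emph{informed truthful} if $(\eye,\eye)$ maximizes $E$, and no pair containing an uninformed strategy ties.
\end{definition}

\begin{definition}[Strongly Truthful]
A mechanism is \emph{strongly truthful} if $(\eye,\eye)$ maximizes $E$, and in every pair that ties both agents apply the same permutation to their signals.
\end{definition}

\subsection{Delta Matrices}

Fix a task $b$, and draw an ordered pair $l',l''$ of distinct tasks uniformly from the others. Agent~1's signal on $l'$ and agent~2's signal on $l''$ have joint distribution
\[
Q_b(i,j)=\mathbf{E}_{l',l''}\bigl[P_{l'}(i)\,P_{l''}(j)\bigr].
\]
The \emph{delta matrix} of task $b$ is $\Delta_b=P_b-Q_b$. The \emph{score matrix} $S_b$ equals $1$ where $\Delta_b$ is positive and $0$ elsewhere.

With identical tasks every row and column of $\Delta_b$ sums to zero, which is why CA pays nothing to an uninformed agent. This fails for heterogeneous tasks.

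\begin{example}[Columns need not sum to zero]\label{ex}
Take three binary tasks with
\[
P_1=\begin{bmatrix}.15&.25\\.25&.35\end{bmatrix},\qquad
P_2=\begin{bmatrix}.24&.26\\.26&.24\end{bmatrix},\qquad
P_3=\begin{bmatrix}.35&.25\\.25&.15\end{bmatrix}.
\]
The first signal has probability $.4$, $.5$ and $.6$ on the three tasks. This gives $\Delta_1=\operatorname{diag}(-.15,\,.15)$, $\Delta_2=0$ and $\Delta_3=\operatorname{diag}(.15,\,-.15)$.
\end{example}

\section{Analysis of the CAH Mechanism}

Algorithm~\ref{alg} recalls the mechanism.

\begin{algorithm}[h]
\caption{CAH mechanism \citep{mandal}}\label{alg}
\begin{algorithmic}[1]
\Require Reports $r^1_k,r^2_k$ of the two agents on every task $k$
\State Draw distinct tasks $b$ (bonus) and $l',l''$ (penalty) uniformly at random
\State Give both agents $S_b(r^1_b,r^2_b)-S_b(r^1_{l'},r^2_{l''})$
\end{algorithmic}
\end{algorithm}

Given strategies $F$ and $G$, let
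\[
X_b(i,j)=\mathbf{E}\bigl[S_b(F_i,G_j)\bigr]\in[0,1]
\]
be the expected score when the signals are $i$ and $j$. Conditional on $b$, the signals behind the bonus have distribution $P_b$ and those behind the penalty have distribution $Q_b$. The expected payment is therefore $\sum_{i,j}\Delta_b(i,j)X_b(i,j)$. Truthful reporting has $X_b=S_b$, so
\begin{equation}\label{eq:loss}
E(\eye,\eye)-E(F,G)=\frac1m\sum_{b,i,j}\Delta_b(i,j)\bigl(S_b(i,j)-X_b(i,j)\bigr).
\end{equation}
Every term is non-negative, because $S_b$ is $1$ where $\Delta_b>0$ and $0$ elsewhere. Hence $(\eye,\eye)$ maximizes $E$, and
\begin{equation}\label{eq:tie}
\text{in a tie, }X_b(i,j)=S_b(i,j)\text{ whenever }\Delta_b(i,j)\neq0 .
\end{equation}

\subsection{Informed Truthfulness}

\begin{theorem}[{\citealp[Theorem~2]{mandal}}]\label{thm:main}
CAH is informed truthful whenever all the matrices $\Delta_b$ are symmetric and have no zero entry.
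\end{theorem}

\begin{proof}
Suppose that $(F,G)$ ties, and fix any $b$. By~\eqref{eq:tie}, $X_b=S_b$. If $F$ is uninformed then the rows of this symmetric matrix are equal, so
\begin{equation}\label{eq:chain}
S_b(i,j)=S_b(1,j)=S_b(j,1)=S_b(1,1)\qquad\text{for all }i,j.
\end{equation}
Thus $P_b>Q_b$ everywhere or $P_b<Q_b$ everywhere, which is impossible for two probability distributions. If $G$ is uninformed, use columns in place of rows.
\end{proof}

For comparison, after the same term-by-term inequality the original proof has four ingredients:
\begin{enumerate}
\item a convexity argument that restricts attention to deterministic strategies, taken by analogy from \citet[Lemma~3.2]{ca};
\item the upper bound $\sum_j\max\bigl(0,\sum_i\Delta_b(i,j)\bigr)$ on an uninformed agent's payment;
\item a second inequality, between this bound and the truthful payment, which is strict if some column of $\Delta_b$ contains both signs;
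\item an argument by contradiction, from symmetry and the zero sum, that such a column exists.
\end{enumerate}
The first three are not needed here, and the fourth becomes line~\eqref{eq:chain} and the sentence after it.

\subsection{Allowing Zero Entries}

The symmetry assumed in Theorem~\ref{thm:main} already follows from the model: $P_b$ is symmetric by exchangeability, and $Q_b$ by swapping $l'$ and $l''$. The other assumption can be weakened to a necessary one.

\begin{theorem}\label{thm:exact}
CAH is informed truthful if and only if some $\Delta_b$ is not the zero matrix.
\end{theorem}

\begin{proof}
If every $\Delta_b$ is zero then every pair ties, by~\eqref{eq:loss}. Otherwise, suppose that a pair containing an uninformed strategy ties. Symmetry gives $E(F,G)=E(G,F)$, so we may take $F$ to be uninformed. Let $r$ be a report that $F$ makes with positive probability. Row $r$ of $\Delta_b$ sums to
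\begin{equation}\label{eq:row}
P_b(r)-\frac1{m-1}\sum_{l\ne b}P_l(r).
\end{equation}
These $m$ numbers add up to zero, and zero matrices contribute nothing. So we can choose $b$ such that $\Delta_b\ne0$ and its row $r$ has sum at most zero.

As a difference of distinct probability distributions, $\Delta_b$ is positive at some $(i,j)$. By~\eqref{eq:tie}, $S_b(F_i,G_j)=1$ almost surely. Since $F_i$ can equal $r$, we have $\Delta_b(r,s)>0$ for some $s$. By the choice of $b$, also $\Delta_b(r,t)<0$ for some $t$. Symmetry and~\eqref{eq:tie} now give $X_b(s,r)=1$ and $X_b(t,r)=0$. But the rows of $X_b$ are equal, because $F$ is uninformed.
\end{proof}

Theorem~\ref{thm:exact} covers Example~\ref{ex}. There no column of any $\Delta_b$ contains both signs, so the upper bound of the original proof equals the truthful payment on every task and yields no strict inequality.

\begin{corollary}
CAH is informed truthful unless the $2m$ signals are independent and identically distributed. In that case no mechanism based only on the two agents' reports is informed truthful.
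\end{corollary}

\begin{proof}
If CAH is not informed truthful then every $\Delta_b$ is zero. By~\eqref{eq:row}, $P_b(r)=\frac1m\sum_lP_l(r)$ for all $b$ and $r$, so the tasks share one marginal $p$. Then $P_b(i,j)=Q_b(i,j)=p(i)p(j)$, and all $2m$ signals are independent draws from $p$. Whenever this is so, uninformed agents who draw their reports from $p$ generate the same distribution of reports as truthful agents, and receive the same expected payment.
\end{proof}

\subsection{Strong Truthfulness}

The argument of \citet{mandal} for strong truthfulness can also be read off from~\eqref{eq:tie}, again without first restricting to deterministic strategies.

\begin{theorem}[{\citealp[Theorem~3]{mandal}}]\label{thm:strong}
Suppose that $\Delta_b(i,i)>0$ for all $b$ and $i$, and that $\sum_b\Delta_b(i,j)<0$ for all $i\neq j$. Then CAH is strongly truthful.
\end{theorem}

\begin{proof}
In a tie, $X_b(i,i)=1$ for all $b$ and $i$. So if $r$ is a possible value of $F_i$ and $s$ is a possible value of $G_i$, then $\Delta_b(r,s)>0$ for all $b$, which forces $r=s$. Hence $F$ and $G$ are the same deterministic map $f$. If $f(i)=f(j)$ then $X_b(i,j)=S_b(f(i),f(i))=1$ for all $b$. By~\eqref{eq:tie} no $\Delta_b(i,j)$ is negative, which forces $i=j$. Thus $f$ is a permutation.
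\end{proof}

\section{Conclusions}

Informed truthfulness of CAH follows from asking when identity~\eqref{eq:loss} vanishes. The same question gives the strong truthfulness theorem, and shows that CAH is informed truthful whenever any mechanism based on the two agents' reports is. We have not revisited the separate sample bound of \citet{mandal} for estimated score matrices. As in their analysis, each agent uses one strategy on all tasks, and strategies that depend on the task remain outside these results.

\end{document}
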